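# How many directions are needed to test stability in mean field type differential games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averboukh characterized the stable functions and the value of a deterministic mean field type differential game by derivatives in which the direction varies with the time step. For Lipschitz continuous stable functions, we determine how far the set of these directions can be reduced. The threshold for the number of directions inspected at scale $r$ is exponential in the number of balls of radius $r$ needed to cover most of the population. For an absolutely continuous distribution on $\mathbb T^d$, its logarithm has order $r^{-d}$. Above the threshold, every game admits a valid test. Below it, the stable functions of the system $\dot x=u$ take arbitrary Lipschitz data at the inspected positions. The lower bound also holds for the value functions of one game with simple motions and Lipschitz payoffs, at distributions carried by a coordinate hyperplane and, in dimension at least five, at a distribution with bounded density. We deduce that no pointwise condition on first-order behavior along fixed directions of bounded speed characterizes stability for $\dot x=u$.

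**MSC:** 49N70, 49L20, 49J52, 49Q22.

## 1. Introduction

In a mean field type differential game, two opposing players steer a continuum of identical agents, and the state is the distribution of the agents. Averboukh [5] extended the feedback theory of Krasovskii and Subbotin [12] to these games. Its main objects are $u$-stable and $v$-stable functions. They bound the value from above and below, and they yield suboptimal strategies.

In finite dimensions, stability is equivalent to inequalities for directional derivatives [14]. For a Lipschitz function, these derivatives can be computed along straight rays. By compactness of the velocity set, it is enough to inspect a number of directions that grows arbitrarily slowly as the time step decreases.

The mean field counterpart of this criterion was proved in [6], following the viability theorem of [4]. A direction is now a joint distribution of positions, controls and velocities. The derivative of [6] is a lower limit over all directions that approach the given one in the Wasserstein metric. This convergence is weaker than convergence of the conditional distributions of velocities [4, Remark 3]. It is therefore not clear whether the direction can be frozen, even for a Lipschitz function.

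There is evidence on both sides. An absolutely continuous curve of probabilities is tangent to a ray at almost every time [2, Proposition 8.4.6], and Dini derivatives along fixed vector fields are used in mean field optimal control [7]. On the other hand, the corresponding theory in Hilbert spaces uses weak limits of directions [8], and the behavior of rays depends on the fine structure of the base measure [3]. The Wasserstein space is also known to be exponentially large [11]. The entropy of its small balls, for measures on an interval, is studied in [9, 10].

This paper finds the exact amount of freedom that the criterion of [6] requires. We consider any test that inspects a sequence of nearby positions, chosen independently of the function. At every distribution, we give a necessary and sufficient condition on the number of positions per scale for a valid test to exist. An entropy estimate at one scale does not give such a lower bound. A counterexample must defeat the test at all small scales at once, and it must be a stable function or a value function. We construct flows that avoid all the inspected positions and then turn them into functions of both kinds. To our knowledge, neither the threshold nor its consequences for derivatives along rays have appeared before.

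Section 2 recalls the setting, and Section 3 states the results. Sections 4–6 treat covering numbers, avoiding flows and the construction of value functions. The two parts of the main theorem are proved in Sections 7 and 8. Section 9 deals with a distribution of bounded density, and Section 10 with rays.

## 2. Preliminaries

We use the following notation.

- $\mathbb T^d\triangleq\mathbb R^d/\mathbb Z^d$, with distance $\|x-y\|$ and Lebesgue measure $\lambda$. The closed ball of radius $c$ about the origin of $\mathbb R^d$ is $\mathbb B_c$.
- $\mathcal P(X)$ is the set of Borel probabilities on $X$, and $h_\#m$ is the image of $m$ under $h$.
- $W_p$ is the Wasserstein distance, where always $p\in\{1,2\}$.
- A function on $[0,T]\times\mathcal P(\mathbb T^d)$ is *$W_p$-Lipschitz* if it is Lipschitz for the metric $|t-t'|+W_p(m,m')$. *Lipschitz* means $W_2$-Lipschitz, which is the larger class.
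- If $P$ is a probability on paths, then $P_t$ is its marginal at time $t$.
- For $r>0$ and $\delta\in(0,1)$, $N_m(r,\delta)$ is the least number of closed balls of radius $r$ whose union has $m$-measure at least $1-\delta$.

Couplings with a common marginal are glued without further comment.

### 2.1. Stability and the value function

Each agent obeys
$$\dot x=f(t,x,m(t),u,v),\qquad u\in U,\quad v\in V,$$
where $m(t)$ is the distribution of the agents. The first player minimizes $g(m(T))$ and the second maximizes it. As in [6], the sets $U,V$ are compact metric spaces, $f$ and $g$ are continuous, $f$ is Lipschitz in $(x,m)$, and the Isaacs condition holds. Let $R>0$ bound $\|f\|$.

Let $\beta\in\mathcal P(\mathbb T^d\times V)$ have first marginal $m$. A probability is *reachable from $(s,\beta)$ at time $t$* if it is the distribution of the agents at time $t$ when:

- their positions at time $s$ and their constant controls $v$ have joint law $\beta$;
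- the first player assigns them relaxed controls, possibly at random.

A lower semicontinuous function $\psi$ is *$u$-stable* if, for all $s<t$ and $\beta$, some such probability $\nu$ satisfies $\psi(t,\nu)\le\psi(s,m)$. Upper semicontinuous *$v$-stable* functions are defined by exchanging the players and reversing the inequality. We state terminal conditions separately.

**Theorem A** ([5, Theorems 1, 2]). *The value $\Gamma$ exists, equals $g$ at time $T$, and is both $u$-stable and $v$-stable. If $\psi$ is $u$-stable and $\psi(T,\cdot)\ge g$, then $\Gamma\le\psi$. If $\psi$ is $v$-stable and $\psi(T,\cdot)\le g$, then $\Gamma\ge\psi$.*

A *direction at $m$ of speed at most $c$* is a probability $\eta$ on $\mathbb T^d\times V\times\mathbb B_c$ with first marginal $m$. Put $\Theta^\tau(x,v,w)\triangleq x+\tau w$. Let $\mathcal F(s,\beta)$ be the compact set of directions whose $(x,v)$-marginal is $\beta$ and for which, almost surely,
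$$w\in\operatorname{co}\{f(s,x,m,u,v):u\in U\}.\tag{1}$$
The derivative introduced in [6] is
$$\text{u-d}_c\psi(s;\eta)\triangleq\liminf_{\tau\downarrow0,\ \eta'\to\eta}\frac{\psi(s+\tau,\Theta^\tau_\#\eta')-\psi(s,m)}{\tau}.$$
Here $\eta'$ has speed at most $c$, has the same $(x,v)$-marginal as $\eta$, and converges in $W_2$.

**Theorem B** ([6]). *A continuous function $\psi$ is $u$-stable if and only if, for all $s<T$ and all $\beta$,*
$$\inf\{\text{u-d}_R\psi(s;\eta):\eta\in\mathcal F(s,\beta)\}\le0.$$

### 2.2. Two model problems

The first model is the control system on $\mathbb T^d$
$$\dot x=u,\qquad u\in\mathbb B_1,\tag{S}$$
in which $V$ is a single point. The second is the game on $\mathbb T^d\times\mathbb T$
$$\dot x=vu,\quad \dot z=v,\qquad u\in\mathbb B_1,\quad v\in[0,1].\tag{G}$$
For (G) we always assume $T\le1/2$. At a covector $(q,q_0)$, both sides of the Isaacs condition equal $(q_0-\|q\|)^+$. The device of allowing one player to freeze the motion is borrowed from reachability analysis [13].

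In both models, the probabilities reachable from $(s,\beta)$ at time $s+\tau$ form the compact set $\{\Theta^\tau_\#\eta:\eta\in\mathcal F(s,\beta)\}$.

## 3. Main results

**Definition.** A *test* at $(s,m)$ is a sequence $\mathcal Q=\{(\tau_j,\nu_j)\}_{j\ge1}$ in $(0,T-s]\times\mathcal P(\mathbb T^d)$ such that $\tau_j\to0$ and $\sup_jW_1(\nu_j,m)/\tau_j<\infty$. Put
$$M_{\mathcal Q}(r)\triangleq\#\{j:r\le\tau_j\le2r\},\qquad D_{\mathcal Q}\psi\triangleq\liminf_{j\to\infty}\frac{\psi(s+\tau_j,\nu_j)-\psi(s,m)}{\tau_j}.$$

- A function $\psi$ *passes* the test if $D_{\mathcal Q}\psi\le0$.
- The test is *$\beta$-feasible* if each $\nu_j$ equals $\Theta^{\tau_j}_\#\eta_j$ for some $\eta_j\in\mathcal F(s,\beta)$.
- The test is *sparse* if there are $A>0$ and $\delta\in(0,1)$ such that $M_{\mathcal Q}(r)\le\exp(AN_m(r,\delta))$ for all $r>0$.

Only small $r$ matter in the last condition, since $A$ can be increased.

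**Theorem 1.** *Let $m\in\mathcal P(\mathbb T^d)$, let $0\le s<T$, and let $M:(0,\infty)\to[1,\infty)$ be nonincreasing. The following statements are equivalent.*

1. *For every $\delta\in(0,1)$,*
$$\limsup_{r\downarrow0}\frac{\log M(r)}{N_m(r,\delta)}=\infty.\tag{2}$$
2. *For every game on $\mathbb T^d$ and every $\beta$ with first marginal $m$, some $\beta$-feasible test at $(s,m)$ with $M_{\mathcal Q}\le M$ is passed by all Lipschitz $u$-stable functions.*
3. *Some test at $(s,m)$ with $M_{\mathcal Q}\le M$ is passed by all $W_1$-Lipschitz $u$-stable functions of* (S).

*If $T\le1/2$, they are also equivalent to the following statement.*

4. *In* (G), *some $(m\otimes\delta_s\otimes\delta_1)$-feasible test at $(s,m\otimes\delta_s)$ with $M_{\mathcal Q}\le M$ is passed by the value functions of all $W_1$-Lipschitz payoffs.*

If $m$ is purely atomic, then $N_m(\cdot,\delta)$ is bounded, and (2) says only that $M$ is unbounded. If $m$ has a nonzero absolutely continuous part, then $N_m(r,\delta)$ has order $r^{-d}$ for small $\delta$, and (2) becomes
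$$\limsup_{r\downarrow0}r^d\log M(r)=\infty.\tag{3}$$
Since always $N_m(r,\delta)=O(r^{-d})$, condition (3) implies (2) at every $m$. This gives a reduced form of Theorem B.

**Corollary 2.** *Let $M$ be as above and satisfy (3). In every game on $\mathbb T^d$ one can choose, for each $s<T$ and $\beta$, a $\beta$-feasible test with $M_{\mathcal Q}\le M$, so that a Lipschitz function is $u$-stable if and only if it passes all these tests. If (3) fails, no such choice exists for* (S).

The statements for $v$-stability follow by exchanging the players.

The lower bound comes from a stronger fact: stability places no restriction on the values seen by a sparse test.

**Theorem 3.** *Let $\mathcal Q$ be a sparse test at $(s,m)$, and let $\varphi$ be any $W_p$-Lipschitz function. Some $W_p$-Lipschitz $u$-stable function of* (S) *coincides with $\varphi$ at $(s,m)$ and at every position $(s+\tau_j,\nu_j)$.*

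Statement 4 of Theorem 1 concerns singular distributions on $\mathbb T^{d+1}$. The next theorem shows that value functions attain the full exponent $d+1$ when $d+1\ge5$. We do not settle this point in lower dimensions.

**Theorem 4.** *Consider* (G) *with $d\ge4$ and $T=1/4$. Let $m_*$ be the uniform probability on $\mathbb T^d\times[0,1/4)$, and let $\beta_*\triangleq m_*\otimes\delta_1$. For every $\beta_*$-feasible test at $(0,m_*)$ with $M_{\mathcal Q}(r)\le\exp(O(r^{-d-1}))$ as $r\downarrow0$, there is a Lipschitz payoff whose value $\Gamma$ is Lipschitz and satisfies $D_{\mathcal Q}\Gamma>0$.*

Finally, we consider fixed directions. Put
$$D^-\psi(s;\eta)\triangleq\liminf_{\tau\downarrow0}\frac{\psi(s+\tau,\Theta^\tau_\#\eta)-\psi(s,m)}{\tau}.$$
Fix any $c\ge1$. Two functions *agree along rays* at $(s,m)$ if they are equal there and their difference at $(s+\tau,\Theta^\tau_\#\eta)$ is $o(\tau)$ for every direction $\eta$ at $m$ of speed at most $c$.

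**Theorem 5.** *Let $s<T$.*

1. *If $m$ is purely atomic, then $D^-\psi(s;\eta)=\text{u-d}_c\psi(s;\eta)$ for every Lipschitz $\psi$ and every direction $\eta$ at $m$ of speed at most $c$.*
2. *If $m$ is not purely atomic, then every Lipschitz function agrees along rays at $(s,m)$ with a Lipschitz $u$-stable function of* (S). *Moreover, some Lipschitz value function of* (G) *satisfies $D^-\Gamma(s;\eta)=1$ for all $\eta\in\mathcal F(s,m\otimes\delta_s\otimes\delta_1)$.*
3. *In the setting of Theorem 4, some Lipschitz value function satisfies $\inf\{D^-\Gamma(0;\eta):\eta\in\mathcal F(0,\beta_*)\}>0$.*
4. *The function $\varphi(t,\mu)\triangleq t+2W_1(\mu,\lambda)$ is not $u$-stable for* (S). *Yet at every position with $t<T$ it agrees along rays with some Lipschitz $u$-stable function of* (S).

By statement 2, the characterization of the value in [6] becomes false if the directions are frozen, already on $\mathbb T^2$. By statement 4, no other pointwise condition on first-order behavior along these rays characterizes stability for (S). Any such condition satisfied by all Lipschitz $u$-stable functions is also satisfied by $\varphi$.

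## 4. Properties of the covering numbers

Recall that, in a normed space of dimension $n$, a ball of radius $\rho$ can be covered by at most $(1+2K)^n$ balls of radius $\rho/K$. The same bound holds on $\mathbb T^n$.

**Lemma 6.** *If $\tau\ge0$ and $W_1(m,\nu)\le c\tau$, then for all $r>0$,*
$$N_m(\tau+r,\delta)\le(3+4c/\delta)^dN_\nu(r,\delta/2).$$

*Proof.* Take $N_\nu(r,\delta/2)$ balls of radius $r$ carrying $\nu$-mass at least $1-\delta/2$. An optimal plan moves at most $\delta/2$ of the mass farther than $2c\tau/\delta$. Hence the concentric balls of radius $(1+2c/\delta)(\tau+r)$ carry $m$-mass at least $1-\delta$. Cover each of them by balls of radius $\tau+r$. ∎

**Lemma 7.** *For $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,R,d)$ with the following property. For every $\tau>0$ and every $\beta$ with first marginal $m$, the set $\{\Theta^\tau_\#\eta:\eta\in\mathcal F(s,\beta)\}$ contains a $4(R+1)\varepsilon\tau$-net for $W_2$ with at most $\exp(KN_m(\tau,\varepsilon^2))$ elements.*

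*Proof.* Put $N\triangleq N_m(\tau,\varepsilon^2)$. Choose disjoint Borel sets $E_1,\dots,E_N$ of total mass at least $1-\varepsilon^2$, each contained in a ball of radius $\tau$. Divide each concentric ball of radius $(R+1)\tau$ into $C=C(\varepsilon,R,d)$ Borel cells $E_{il}$ of diameter at most $2\varepsilon\tau$. Associate with $\eta$ the vector
$$q_{il}(\eta)\triangleq\eta\{x\in E_i,\ x+\tau w\in E_{il}\}.$$
It lies in the unit ball of $\ell^1$ in dimension $CN$. This ball can be divided into at most $(1+4/\varepsilon^2)^{CN}$ sets of diameter at most $\varepsilon^2$. Select one direction for each of these sets that contains some $q(\eta)$.

Suppose that $\|q(\eta)-q(\eta')\|_1\le\varepsilon^2$. The parts of $\Theta^\tau_\#\eta$ and $\Theta^\tau_\#\eta'$ that originate in $E_i$ have equal mass. Match the mass $\min\{q_{il}(\eta),q_{il}(\eta')\}$ inside each $E_{il}$, and match the remainder inside the enlarged ball. The total remainder is at most $\varepsilon^2$. Couple the parts that originate outside $\bigcup E_i$ through their initial positions. This gives
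$$W_2^2(\Theta^\tau_\#\eta,\Theta^\tau_\#\eta')\le4\varepsilon^2\tau^2\bigl(1+(R+1)^2+R^2\bigr)\le16(R+1)^2\varepsilon^2\tau^2.\qquad∎$$

## 5. Flows avoiding a sparse family of positions

The construction divides the population into two halves. At each scale, one half rests in a randomly chosen configuration while the other travels to its next configuration. The count at a single scale is the usual Hamming-ball estimate from coding theory.

To treat all scales together we use the Lovász local lemma [1, Corollary 5.1.2]. Suppose that each of finitely many events has probability at most $q$ and is independent of the family of all the others, with at most $D$ exceptions. If $eq(D+1)\le1$, then with positive probability none of them occurs.

**Lemma 8.** *Given $A>0$ and $\delta\in(0,1)$, there is $\varepsilon=\varepsilon(A,\delta,d,T)>0$ with the following property. Let $\nu\in\mathcal P(\mathbb T^d)$, and let $\{(h_i,\sigma_i)\}\subset(0,T]\times\mathcal P(\mathbb T^d)$ satisfy*
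$$\#\{i:r\le h_i\le2r\}\le\exp(AN_\nu(r,\delta))\quad\text{for all }r>0.$$
*Then there is a probability $P$ on $1$-Lipschitz paths $[0,T]\to\mathbb T^d$ such that $P_0=\nu$ and $W_1(P_{h_i},\sigma_i)\ge\varepsilon h_i$ for all $i$.*

*Proof.* Put $B\triangleq\max\{T,4\sqrt d\}$, fix an integer $L\ge1024e^{2A}$, and set $\varepsilon\triangleq\delta/(8BL)$. For $k\ge0$, let
$$r_k\triangleq B2^{-k-1},\qquad I_k\triangleq[r_k,2r_k],\qquad n_k\triangleq N_\nu(r_k,\delta).$$

*Step 1: configurations at one scale.* Fix $k$ and write $n=n_k$. Order the half-open dyadic cubes of side $2^{-k}$ in $[0,1)^d$ by their $\nu$-masses $q_1\ge q_2\ge\cdots$, and extend this sequence by zeros. Each cube lies in a ball of radius $r_k$, so $\sum_{i\ge n}q_i>\delta$. Divide the cubes into $n$ classes according to their indices modulo $n$. The class $l\in\{1,\dots,n\}$ has mass
$$\sum_{j\ge0}q_{l+jn}\ge\sum_{j\ge1}q_{jn}\ge\frac1n\sum_{i\ge n}q_i>\frac\delta n.$$

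Let $a\in\{0,\dots,L-1\}^n$. If $x$ lies in a cube of class $l$ with lower corner $b$, put
$$y_k^a(x)\triangleq b+2^{-k}\frac{a(l)}L\,e_1,$$
where $e_1$ is the first coordinate vector. This point lies in the same cube as $x$. Set $\mu_k^a\triangleq(y_k^a)_\#\nu$.

Distinct pairs consisting of a cube and a digit give points at distance at least $2^{-k}/L$. So, if $a(l)\ne a'(l)$, all the mass of class $l$ in $\mu_k^a$ is at least this far from the support of $\mu_k^{a'}$. Therefore
$$W_1(\mu_k^a,\mu_k^{a'})\ge\frac{2^{-k}\delta}{Ln}\,\#\{l:a(l)\ne a'(l)\}.\tag{4}$$

*Step 2: the flow.* Choose a word $a_k$ for every $k$, and write $y_k=y_k^{a_k}$. For $x\in[0,1)^d$ and $\iota\in\{0,1\}$, define a path $\gamma_x^\iota$ as follows. For every $k\equiv\iota\pmod2$, it rests at $y_k(x)$ during $I_k$, and it moves uniformly along the segment from $y_{k+2}(x)$ to $y_k(x)$ during $I_{k+1}$. It is constant after $I_\iota$, and $\gamma_x^\iota(0)=x$.

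The path is continuous at zero, and its speed is at most $\sqrt d\,2^{-k}/(B2^{-k-2})\le1$. Let $P$ be its law when $x$ has law $\nu$ and $\iota$ is an independent fair bit. Then
$$P_t=\tfrac12\mu_k^{a_k}+\tfrac12\rho_t\quad\text{for }t\in I_k,\tag{5}$$
where $\rho_t$ depends only on $a_{k-1}$ and $a_{k+1}$ (only on $a_1$ if $k=0$).

*Step 3: choice of the words.* Take the words independent and uniformly distributed. Let $\mathcal E_k$ be the event that $W_1(P_{h_i},\sigma_i)<\varepsilon h_i$ for some $h_i\in I_k$.

Fix an index $i$ with $h_i\in I_k$, and fix all words except $a_k$. Suppose that this inequality holds for both $a_k=a$ and $a_k=a'$. By Kantorovich duality, $W_1$ is a norm of the difference of the two measures. Hence (5) gives
$$\tfrac12W_1(\mu_k^a,\mu_k^{a'})<2\varepsilon B2^{-k}.$$
By (4), the words $a$ and $a'$ differ in fewer than $n_k/2$ places. Thus the inequality holds for at most $2^{n_k}L^{n_k/2}$ values of $a_k$. Summing over $i$, we obtain
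$$\mathbb P(\mathcal E_k)\le(2e^A/\sqrt L)^{n_k}\le1/16.$$

The event $\mathcal E_k$ is independent of the family $\{\mathcal E_l:|l-k|>2\}$, and $5e/16<1$. By the local lemma, any finite number of these events can be avoided. Their complements are closed in the compact space of sequences of words, so all of them can be avoided. Since the intervals $I_k$ cover $(0,T]$, the lemma follows. ∎

## 6. Value functions of the game (G)

**Lemma 9.** *If the payoff $g$ in* (G) *is $W_p$-Lipschitz, then so is the value $\Gamma$.*

*Proof.* Let $\Lambda$ be the Lipschitz constant of $g$, and put
$$\widetilde\Gamma(t,\mu)\triangleq\min_{\mu'}[\Gamma(t,\mu')+\Lambda W_p(\mu,\mu')].$$
This function is continuous and equals $g$ at time $T$.

Given $\beta$ with marginal $\mu$, transfer the controls $v$ to a minimizer $\mu'$ along an optimal plan. Apply the $u$-stability of $\Gamma$ at $\mu'$, and transfer the resulting velocities back. Coupled agents have equal velocities, so their distance does not change. Hence $\widetilde\Gamma$ is $u$-stable.

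Theorem A gives $\Gamma\le\widetilde\Gamma$, which means that $\Gamma(t,\cdot)$ is $\Lambda$-Lipschitz. The two stability properties of $\Gamma$ now yield $|\Gamma(s,\mu)-\Gamma(t,\mu)|\le\Lambda R|t-s|$. ∎

Let $P$ be the law of a pair $(\gamma,z_0)$, where $\gamma:[0,1/2]\to\mathbb T^d$ is $1$-Lipschitz and $z_0\in[0,1/2]$. Denote by $\mathcal K(P)$ the set of laws of $(\gamma(\theta),\theta)$, over all random triples $(\gamma,z_0,\theta)$ with $(\gamma,z_0)\sim P$ and $z_0\le\theta\le1/2$. Put
$$\Omega\triangleq\{(t,\mu):\mu(\mathbb T^d\times[0,\tfrac12-T+t])=1\}.$$

**Lemma 10.** *Let $\{P^i\}$ be a nonempty family of such laws, let the numbers $b_i$ be bounded below, and let $\Lambda\ge0$. For the payoff*
$$g(\mu)\triangleq\inf_i\ \inf_{\kappa\in\mathcal K(P^i)}[b_i+\Lambda W_p(\mu,\kappa)],$$
*the value of* (G) *is $W_p$-Lipschitz, and $\Gamma(t,\mu)=g(\mu)$ on $\Omega$.*

*Proof.* The first assertion follows from Lemma 9. The set $\Omega$ is closed, and no motion leaves it. Let $\psi_\pm$ equal $g$ on $\Omega$ and $\pm\max|g|$ elsewhere. Then $\psi_+$ is lower semicontinuous, $\psi_-$ is upper semicontinuous, and $\psi_-(T,\cdot)\le g\le\psi_+(T,\cdot)$. The choice $v=0$ shows that $\psi_-$ is $v$-stable. By Theorem A, it remains to show that $\psi_+$ is $u$-stable. Only positions $(s,\mu)\in\Omega$ need to be checked.

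Fix $\beta$ with marginal $\mu$, a step $h\le T-s$, and $\kappa\in\mathcal K(P^i)$. Realize $(X,Z,v)\sim\beta$ together with a triple $(\gamma,z_0,\theta)$ defining $\kappa$, so that $(X,Z)$ and $(\gamma(\theta),\theta)$ are optimally coupled. Put
$$\theta'\triangleq\min\{\theta+vh,\tfrac12\},\qquad X'\triangleq X+\gamma(\theta')-\gamma(\theta),\qquad Z'\triangleq Z+vh.$$
The increment of $\gamma$ has length at most $vh$, so the law of $(X',Z')$ is reachable. The law of $(\gamma(\theta'),\theta')$ belongs to $\mathcal K(P^i)$. Since $Z'\le1/2$, the distance between the coupled points has not increased.

Thus the infimum of $g$ over the reachable set is at most $g(\mu)$. It is attained by compactness. ∎

**Proposition 11.** *Let $T\le1/2$, and let $\psi$ be a $W_p$-Lipschitz $u$-stable function of* (S). *There is a $W_p$-Lipschitz value function of* (G) *such that $\Gamma(t,\mu\otimes\delta_t)=\psi(t,\mu)$ for all $t$ and $\mu$.*

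*Proof.* Let $\ell$ be the Lipschitz constant of $\psi$. Apply Lemma 10 to all laws $P$ under which $z_0$ is a constant $t_0\in[0,T]$, with
$$b(P)\triangleq\max_{t\in[t_0,T]}\psi(t,P_t),\qquad\Lambda\triangleq3\ell.$$
Here $P_t$ is the law of $\gamma(t)$. Since $(t,\mu\otimes\delta_t)\in\Omega$, it suffices to prove that $g(\mu\otimes\delta_t)=\psi(t,\mu)$.

Starting from $(t,\mu)$, apply $u$-stability on the successive intervals of a partition of $[t,T]$ of mesh $h$. Concatenate the motions and extend the paths by constants. This produces $P$ with $t_0=t$, $P_t=\mu$ and $b(P)\le\psi(t,\mu)+2\ell h$. As $\mu\otimes\delta_t\in\mathcal K(P)$, letting $h\to0$ gives $g(\mu\otimes\delta_t)\le\psi(t,\mu)$.

Conversely, let $\kappa\in\mathcal K(P)$ and $D\triangleq W_p(\mu\otimes\delta_t,\kappa)$. Put $t'\triangleq\max\{t,t_0\}$. Since $\theta\ge t_0$, both $t'-t$ and $|\theta-t'|$ are at most $|\theta-t|$. It follows that $t'-t\le D$ and $W_p(\mu,P_{t'})\le2D$. Hence $\psi(t,\mu)\le b(P)+3\ell D$, which is the opposite inequality. ∎

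## 7. Proof of Theorem 1. Sufficiency

Assume (2), and let $\varepsilon_n\downarrow0$. By Lemma 7, we can choose $h_n\in(0,T-s]$ with $h_{n+1}<h_n/2$ so that the set $\{\Theta^{h_n}_\#\eta:\eta\in\mathcal F(s,\beta)\}$ contains an $\varepsilon_nh_n$-net $\mathcal N_n$ with at most $M(h_n)$ elements.

Let $\mathcal Q$ list the pairs $(h_n,\nu)$ with $\nu\in\mathcal N_n$. An interval $[r,2r]$ contains at most one $h_n$, and in that case $M(h_n)\le M(r)$. Thus $M_{\mathcal Q}\le M$.

Let $\psi$ be $u$-stable and Lipschitz. Some $\mu_n$ reachable from $(s,\beta)$ at time $s+h_n$ satisfies $\psi(s+h_n,\mu_n)\le\psi(s,m)$. By uniform continuity of $f$, the mean velocity of each agent on $[s,s+h_n]$ is within $o(1)$ of the convex set in (1), uniformly over the agents. Projecting it onto this set gives $\eta_n\in\mathcal F(s,\beta)$ with $W_2(\mu_n,\Theta^{h_n}_\#\eta_n)=o(h_n)$. Hence
$$\min_{\nu\in\mathcal N_n}\psi(s+h_n,\nu)\le\psi(s,m)+o(h_n),$$
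and $\psi$ passes $\mathcal Q$.

This proves statement 2, and statement 3 is a special case. Statement 4 follows in the same way, using Theorem A, Lemma 9 and the inequality $N_{m\otimes\delta_s}\le N_m$. ∎

## 8. Proof of Theorem 1. Necessity

*Proof of Theorem 3.* Put $(\tau_0,\nu_0)\triangleq(0,m)$, $t_j\triangleq s+\tau_j$ and $\varphi_j\triangleq\varphi(t_j,\nu_j)$. Choose $c$ with $W_1(m,\nu_j)\le c\tau_j$ for all $j$. Sparsity and Lemma 6 give, for $j\ge0$ and $r>0$,
$$\#\{i:r\le\tau_i-\tau_j\le2r\}\le M_{\mathcal Q}(\tau_j+r)\le\exp\bigl(A'N_{\nu_j}(r,\delta/2)\bigr),$$
where $A'$ does not depend on $j$. By Lemma 8, there are a single $\varepsilon>0$ and laws $P^j$ on $1$-Lipschitz paths such that $P^j_0=\nu_j$ and
$$W_p(P^j_{t_i-t_j},\nu_i)\ge\varepsilon(t_i-t_j)\quad\text{whenever }t_i>t_j.\tag{6}$$

Let $\ell$ be the Lipschitz constant of $\varphi$, and put $\Lambda\triangleq\ell(1+2/\varepsilon)$. Define
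$$\psi_j(t,\mu)\triangleq\varphi_j+\Lambda(t_j-t)^++\Lambda W_p\bigl(\mu,P^j_{(t-t_j)^+}\bigr),\qquad\psi\triangleq\inf_{j\ge0}\psi_j.$$
The functions $\psi_j$ are uniformly bounded below and uniformly $W_p$-Lipschitz. Each is $u$-stable: couple the agents optimally with the paths of $P^j$, and let them copy the increments of these paths. Reachable sets are compact, so $\psi$ is $u$-stable too.

Clearly $\psi_i(t_i,\nu_i)=\varphi_i$. It remains to check that $\psi_j(t_i,\nu_i)\ge\varphi_i$ for all $j$. If $t_j\ge t_i$, this follows from $\Lambda\ge\ell$. Otherwise, put $h\triangleq t_i-t_j$ and $D\triangleq W_p(\nu_i,P^j_h)$. By (6),
$$\varphi_i-\varphi_j\le\ell\bigl(h+W_p(\nu_i,\nu_j)\bigr)\le\ell(2h+D)\le\Lambda D.\qquad∎$$

*Proof of Theorem 1. Necessity.* If (2) fails for some $\delta$, every test at $(s,m)$ with $M_{\mathcal Q}\le M$ is sparse. Theorem 3 with $p=1$ and $\varphi(t,\mu)=t$ gives a $u$-stable $\psi$ with $D_{\mathcal Q}\psi=1$. Thus statements 2 and 3 fail.

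A test as in statement 4 has the form $\{(\tau_j,\nu_j\otimes\delta_{s+\tau_j})\}$, where $\{(\tau_j,\nu_j)\}$ is a test at $(s,m)$. Apply Proposition 11 to the function $\psi$ constructed for the latter test. The resulting value satisfies $D_{\mathcal Q}\Gamma=1$, so statement 4 fails as well. ∎

*Proof of Corollary 2.* Suppose that $\psi$ passes a $\beta$-feasible test. Along a subsequence realizing the lower limit, the directions $\eta_j$ converge to some $\eta\in\mathcal F(s,\beta)$. Then $\text{u-d}_R\psi(s;\eta)\le0$. By Theorem B, passing feasible tests at all $(s,\beta)$ implies $u$-stability. The remaining assertions follow from Theorem 1, with $m=\lambda$ for the last one. ∎

## 9. Proof of Theorem 4

The agents now start with different values of $z$. Their distribution therefore does not reveal how long each of them has moved, and a few agents moving far could imitate a small shift of the whole population. We prevent this by sending the agents along a thin random network. Below, $C$ denotes constants depending only on $d$.

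*Step 1: the network.* Consider the dyadic cubes $Q\subset[0,1)^d\times[0,1/4)$ of side $2^{-k}$, $k\ge2$. Choose independent points $y_Q$, each uniform in the $x$-projection of $Q$. Put $t_k\triangleq2\sqrt d\,2^{-k}$, so that $t_2\ge1$.

For a starting point $(x,z_0)$ lying in the cubes $Q_2\supset Q_3\supset\cdots$, define $\gamma(z_0+t_k)\triangleq y_{Q_k}$. Interpolate linearly, put $\gamma=x$ on $[0,z_0]$, and restrict to $[0,1/2]$. This path is $1$-Lipschitz. Let $P$ be the law of $(\gamma,z_0)$ when $(x,z_0)\sim m_*$, and put
$$g(\mu)\triangleq\inf_{\kappa\in\mathcal K(P)}W_2(\mu,\kappa).$$
By Lemma 10, the value is Lipschitz, $\Gamma(0,m_*)=0$, and $\Gamma(\tau_j,\nu_j)=g(\nu_j)$.

For $Q$ of side $2^{-k}$, let $J_Q$ be the sum of its $z$-projection and $[0,t_k]$. Put
$$S_Q\triangleq\bigcup_{Q'}[y_{Q'},y_Q]\times J_Q,\qquad S_k\triangleq\bigcup_QS_Q,$$
where $Q'$ runs over the children of $Q$. If $\theta-z_0\in(t_{k+1},t_k]$, then $(\gamma(\theta),\theta)\in S_k$.

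Denote by $S_Q^\rho$ and $S_k^\rho$ the $\rho2^{-k}$-neighborhoods of these sets. The set $S_k$ consists of at most $C2^{k(d+1)}$ two-dimensional rectangles of diameter at most $C2^{-k}$. Hence
$$m_*(S_k^\rho)\le C\rho^{d-1}\quad\text{for all }\rho>0.\tag{7}$$

*Step 2: a probability close to $\mathcal K(P)$ charges the network at its own scale.* Let $(\tau,\nu)$ belong to the test. Suppose that $W_2(\nu,\kappa)\le\varepsilon\tau$ for some $\kappa\in\mathcal K(P)$, where $\varepsilon\le1/4$. Feasibility gives $W_2(m_*,\nu)\le\sqrt2\tau$, so $W_2(m_*,\kappa)\le2\tau$.

For a triple defining $\kappa$, let $q_k$ be the probability that $\theta-z_0\in(t_{k+1},t_k]$. Then $\kappa(S_k)\ge q_k$. If $q_k>0$, choose $\rho$ so that the right-hand side of (7) equals $q_k/2$. Every plan between $\kappa$ and $m_*$ moves mass at least $q_k/2$ over a distance at least $\rho2^{-k}$. Thus $q_k^{(d+1)/(d-1)}\le C(2^k\tau)^2$. Together with $q_k\le1$, this gives
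$$q_kt_k\le C\tau\min\{(2^k\tau)^\alpha,(2^k\tau)^{-1}\},\qquad\alpha\triangleq\frac{d-3}{d+1}>0.\tag{8}$$

The probabilities $m_*,\nu,\kappa$ are carried by $\mathbb T^d\times[0,1/2]$, where the function $z$ is $1$-Lipschitz. Its mean under $\nu$ exceeds its mean under $m_*$ by $\tau$. Therefore
$$\sum_kq_kt_k\ge\mathbb E(\theta-z_0)\ge3\tau/4.$$
By (8), there is $b=b(d)\ge2$ such that the terms with $2^k\tau\notin[1/b,b]$ contribute at most $\tau/4$. Consequently, for a constant $a=a(d)>0$, some $k$ satisfies
$$1/b\le2^k\tau\le b\tag{9}$$
and $q_k\ge2a$. For this $k$ and every $\rho>0$, Chebyshev's inequality gives
$$\nu(S_k^\rho)\ge2a-(\varepsilon b/\rho)^2.\tag{10}$$

*Step 3: the test rarely charges the network.* Fix $\rho\in(0,1)$, a large $k$, and a pair $(\tau,\nu)$ of the test satisfying (9). The random variables $Y_Q\triangleq\nu(S_Q^\rho)$, indexed by the cubes of side $2^{-k}$, are independent.

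Each $S_Q^\rho$ lies in a nonrandom ball of radius $C2^{-k}$. Since $\nu$ is obtained from $m_*$ by displacements of length at most $\sqrt2\,b2^{-k}$, this ball has $\nu$-mass at most $y\triangleq C2^{-k(d+1)}$. So $0\le Y_Q\le y$.

A given point $(x,z)$ belongs to $S_Q^\rho$ with probability at most $C\sqrt\rho$. Indeed, the event $\|y_Q-x\|\le\sqrt\rho\,2^{-k}$ has probability at most $C\rho^{d/2}$. Outside this event, the segment $[y_{Q'},y_Q]$ comes within $\rho2^{-k}$ of $x$ only if $y_{Q'}$ lies in a cone of angle $C\sqrt\rho$ with vertex $y_Q$ and axis through $x$. This has probability at most $C\rho^{(d-1)/2}$. It follows that $\sum_Q\mathbb EY_Q\le C\sqrt\rho$.

Chernoff's inequality for independent variables with values in $[0,y]$ now gives
$$\mathbb P\{\nu(S_k^\rho)\ge a\}\le\Bigl(\frac ea\sum_Q\mathbb EY_Q\Bigr)^{a/y}\le(C\sqrt\rho)^{a/y}.$$
At most $\exp(A2^{k(d+1)})$ pairs of the test satisfy (9), with $A$ independent of $k$ and $\rho$. Fix $\rho$ so small that the sum of the above probabilities, over these pairs and over $k$, converges. By the Borel–Cantelli lemma, there is a network for which $\nu(S_k^\rho)<a$ for all large $k$ and all pairs satisfying (9).

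Take $\varepsilon\triangleq\min\{1/4,\rho\sqrt a/b\}$. If $g(\nu_j)<\varepsilon\tau_j$ for a large $j$, then (10) gives $\nu_j(S_k^\rho)\ge a$, a contradiction. Hence $D_{\mathcal Q}\Gamma\ge\varepsilon$. ∎

## 10. Proof of Theorem 5

For a direction $\eta$ at $m$, let $\eta^x$ be the conditional law of $w$ given $x$. Following the fiberwise metrics of [2, Section 12.4] and [4, Remark 3], put
$$\mathcal W^2(\eta,\eta')\triangleq\int W_2^2(\eta^x,\eta'^x)\,m(dx).$$
The directions of speed at most $c$ form a separable pseudometric space for $\mathcal W$, because this is the $L^2(m)$ distance between maps into the compact space $\mathcal P(\mathbb B_c)$. For such directions,
$$W_2(\Theta^\tau_\#\eta,\Theta^{\tau'}_\#\eta')\le\tau\mathcal W(\eta,\eta')+c|\tau-\tau'|.\tag{11}$$

**Lemma 12.** *Suppose that $m$ is not purely atomic. Let $\mathcal L$ be a nonempty set of directions at $m$ of uniformly bounded speed. There is a sparse test, consisting of pairs $(\tau,\Theta^\tau_\#\eta)$ with $\eta\in\mathcal L$, such that for every $\eta\in\mathcal L$,*
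$$\inf_j\bigl[|\tau-\tau_j|+W_2(\Theta^\tau_\#\eta,\nu_j)\bigr]=o(\tau)\quad\text{as }\tau\downarrow0.$$

*Proof.* Let the atomless part of $m$ have mass $2\delta$. The mass that this part gives to a ball tends to zero with the radius, uniformly in the center. Hence $q_k\triangleq N_m(2^{1-k},\delta)\to\infty$.

Choose a $\mathcal W$-dense sequence $\{\eta_i\}$ in $\mathcal L$. For all large $k$, include in the test the pairs $(\tau,\Theta^\tau_\#\eta_i)$ with
$$\tau=2^{-k}(1+l/q_k),\qquad0\le l<q_k,\quad1\le i\le q_k.$$
An interval $[r,2r]$ meets at most two of the intervals $[2^{-k},2^{1-k})$, and for these $q_k\le N_m(r,\delta)$. Thus $M_{\mathcal Q}(r)\le2N_m(r,\delta)^2$, and the test is sparse. The approximation follows from (11) and $q_k\to\infty$. ∎

*Proof of statement 1.* Let $\eta_n\to\eta$ in $W_2$, where all the directions are at $m$ and have speed at most $c$. For an atom $x$ and a closed set $E\subset\mathbb B_c$, the portmanteau theorem applied to $\{x\}\times V\times E$ gives $\limsup_n\eta_n^x(E)\le\eta^x(E)$. Hence $\eta_n^x\to\eta^x$, and $\mathcal W(\eta_n,\eta)\to0$ by dominated convergence. By (11), replacing $\eta_n$ with $\eta$ changes the difference quotients of a Lipschitz function by $o(1)$, uniformly in $\tau$. ∎

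*Proof of statement 2.* Apply Lemma 12 to all directions of speed at most $c$, and then apply Theorem 3. The difference between the given function and its stable interpolant is Lipschitz and vanishes at $(s,m)$ and on the test. It is therefore $o(\tau)$ along each ray. For the assertion about (G), interpolate the function $t$ and use Proposition 11. ∎

*Proof of statement 3.* Apply Lemma 12 on $\mathbb T^{d+1}$ to $\mathcal L=\mathcal F(0,\beta_*)$. The resulting test satisfies the assumptions of Theorem 4. The value given by that theorem is Lipschitz, so $D^-\Gamma(0;\eta)\ge D_{\mathcal Q}\Gamma>0$ for every $\eta\in\mathcal L$. ∎

*Proof of statement 4.* We have $\varphi(0,\lambda)=0$ and $\varphi(t,\cdot)\ge t$, so $\varphi$ is not $u$-stable. By statement 2, it remains to consider positions $(s,m)$ with $m$ purely atomic.

The total variation distance is lower semicontinuous under narrow convergence. Hence the set
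$$O\triangleq\{\mu:\sup_E|\mu(E)-\lambda(E)|>1/2\}$$
is an open neighborhood of $m$. For $t\ge s$, put
$$\chi(t,\mu)\triangleq\varphi(s,m)+1-K\bigl(t-s+W_1(\mu,m)\bigr),\qquad\psi\triangleq\min\{\varphi,\chi\},$$
where $K$ is so large that $\chi<\varphi$ whenever $\mu\notin O$. For $t<s$, put $\psi(t,\cdot)\triangleq\psi(s,\cdot)$. The function $\psi$ is Lipschitz, and it equals $\varphi$ near $(s,m)$ for $t\ge s$.

We check the condition of Theorem B at a position $(t,\mu)$. If $t<s$ or $\chi(t,\mu)\le\varphi(t,\mu)$, the zero direction does not increase $\psi$ for small steps.

Otherwise $\mu\in O$ and $\psi(t,\mu)=\varphi(t,\mu)$. An optimal $W_1$-plan from $\mu$ to $\lambda$ then moves more than half of the mass. So, for some $r>0$, it moves at least half of the mass over a distance at least $r$. Send these agents toward their destinations at unit speed, and keep the others at rest. After time $\tau\le r$, the distance to $\lambda$ has decreased by at least $\tau/2$. Thus $\varphi$, and with it $\psi$, does not exceed its initial value along this direction. Hence $\psi$ is $u$-stable. ∎
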